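# Heat Content Foams in High Dimensions: Sharp Asymptotics at Fixed Time Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Auction dynamics decreases the heat content energy among partitions into cells of equal volume. We determine how low this energy can go in high dimensions, for the Gaussian kernel with a time step that is fixed or tends to zero more slowly than $d^{-1/2}$. The largest mean amount of heat retained by the cells of a periodic unit volume partition of $\mathbb R^d$ is asymptotic to $\mathcal M$ times the amount retained by a ball, where $\mathcal M<1$ is the value of a one dimensional auction problem. If the cells must be congruent, $\mathcal M$ is replaced by an explicit constant, which lattice Voronoi cells attain. Both constants equal $\pi/4$ for vanishing time steps in our range. For every fixed positive time step they differ, so congruent cells are never optimal in sufficiently high dimension. The main tool says that balls of bounded volume, and more generally superlevel sets of smooth bids, cannot cover high dimensional space better than independently placed sets. It also closes the gap of order $1/d$ between Zador's bounds for optimal quantizers.

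## 1 Introduction

Auction dynamics, introduced by Jacobs, Merkurjev and Esedoḡlu in [11], evolves a partition with prescribed volumes by convolving each phase with a kernel and then reassigning the points through an auction. The scheme descends the heat content energy of Esedoḡlu and Otto [8]. One of its purposes is to search for the best partition of space into cells of equal volume. In the experiments of [11], the deterministic scheme stops at an inefficient foam with a single cell shape. With temperature it reaches the Weaire–Phelan structure [22], which has two.

These experiments raise two questions that a descent method cannot settle. What is the global minimum of the energy? Can congruent cells attain it? The goal of this paper is to answer both in high dimensions, at a fixed time step.

Minimizing the heat content is the same as maximizing the heat that remains in the cell where it started. No cell retains more than a ball, and the problem is to find the price of the requirement that the cells fit together. At a fixed time step the retained heat is exponentially small in $d$. We determine it up to a factor $1+o(1)$.

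Our approach is to regard the convolution values as bids. If the phases were placed independently, the number of high bids at a point would be Poisson distributed. A careful arrangement might be expected to do better, by keeping the phases out of each other's way. We show that in high dimensions it cannot. The geometry then drops out, and what remains is a classical question about which winning probabilities an auction with independent bidders can deliver.

Section 2 reviews earlier work. Section 3 states and proves the main theorem. Section 4 applies the same estimate to covering, quantization and decoding in Gaussian noise. Section 5 lists what remains open.

### Contributions

- We find the optimal retained heat among all periodic foams with measurable unit volume cells, as $d\to\infty$ with bounded time steps $t$ satisfying $t\sqrt d\to\infty$ (Theorem 3.1).

- In the same range, we find the optimum among foams with congruent cells. For each fixed $t>0$ it is smaller by a factor bounded away from one.

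- We prove that smooth bids leave at least as much space unclaimed as independent bids do, up to $o(1)$ (Theorem 3.5). In particular, balls of a fixed volume $v$, centered on a periodic set of density one, cover at most the fraction $1-e^{-v}+o(1)$ of space.

- We obtain the $1/d$ term of the optimal quantization constant, and the first correction to the sphere bound for unconstrained Gaussian coding near capacity (Section 4). In both problems random points are optimal to this order.

## 2 Previous Work

For fixed $d$ and vanishing time step, the heat content converges to the perimeter [8], and our problem becomes Kelvin's. This is solved in the plane [9]. Novaga and Song [16] recently showed that the least surface area of a convex lattice tile is asymptotically $\sqrt2$ times that of the ball. They use the Gaussian multi-bubble theorem of Milman and Neeman [14], which concerns perimeter and does not give the constants at a fixed time step. There, the general upper bound known to us is the comparison of each cell with a ball by Riesz's inequality [13].

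The closest result to ours is in Gaussian space. The preprint [21] compares the noise stability of partitions into many cells of equal measure with the half-space bound, at fixed correlation, and shows that simplex partitions are not optimal. The failure of congruent cells proved here is a Euclidean counterpart of that symmetry breaking. We do not use the results of [21].

Comparing correlated Gaussian events with independent ones goes back to Šidák [20]. The same theme underlies the weak simplex conjecture of coding theory. We rely on Royen's Gaussian correlation inequality [18] for symmetric convex sets. Its extension to other convex sets requires a condition on barycenters [15]. We avoid that condition by reflecting, and by averaging over space and scale.

The feasible winning probabilities of an auction with independent bidders were characterized by Border [2]; see [12] for the formulation by majorization. We implement them with Edmonds' description of polymatroids [7]. The Poisson behavior of random lattices is due to Rogers and Schmidt [19].

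For quantizers, Zador [23] gave a lower bound from the ball and an upper bound from random points. They differ at relative order $1/d$, and Conway and Sloane [4] conjectured a stronger lower bound. For Poltyrev's coding problem [17], the expansion of Ingber, Zamir and Feder [10] leaves the analogous term undetermined. The bound of Coxeter, Few and Rogers [5] concerns complete coverings by balls, and does not give the sharp fraction covered at bounded density.

## 3 Optimal Foams

A *foam* $\boldsymbol\Sigma$ consists of a lattice $\Lambda$ and measurable sets $\Sigma_1,\dots,\Sigma_N\subset\mathbb R^d$ of volume one, whose $\Lambda$-translates partition $\mathbb R^d$ up to null sets. The torus $D=\mathbb R^d/\Lambda$ then has volume $N$. Neither $N$ nor the shape of the cells is restricted. Let

$$G_t(x)=(2\pi t)^{-d/2}e^{-|x|^2/2t},\qquad R(\varphi,\psi)=\int_{\mathbb R^d}\varphi\,(G_t*\psi),\qquad R(\psi)=R(\psi,\psi).$$

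We identify sets with their characteristic functions. The mean retained heat of a foam is

$$R(\boldsymbol\Sigma)=\frac1N\sum_{i=1}^N R(\Sigma_i).$$

If each cell and each of its translates is a separate phase, the heat content per unit volume, with unit surface tensions and time step $t$, is $(1-R(\boldsymbol\Sigma))/\sqrt t$.

Let $\rho_d(t)$ be the supremum of $R(\boldsymbol\Sigma)$ over all foams, and $\rho_d^{\rm con}(t)$ the supremum over foams with congruent cells. Let $R_{\rm ball}$ be the heat retained by the ball of volume one. The radius $r$ of this ball satisfies $r^2/d\to 1/(2\pi e)$.

To describe the answer, imagine that a phase ranks all points of space by how much it wants them, with rank measured in volume. Let $h(v)$ be its chance of winning the point of rank $v$. If all phases are alike and independent, and each point goes to the phase that ranks it best, then $h(v)=e^{-v}$. An auctioneer may also treat phases differently, so the profile $h$ of a randomly chosen phase is random.

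Let $\mathcal H$ be the set of nonincreasing $h:(0,\infty)\to[0,1]$ with $\int h\le1$. We call a random element of $\mathcal H$ *feasible* if

$$\mathbb E\int_0^\infty (h-\lambda)_+\,dv\le\int_0^\infty(e^{-v}-\lambda)_+\,dv=1-\lambda+\lambda\log\lambda\qquad\text{for all }0<\lambda<1. \tag{1}$$

For $\frac12\le\alpha<1$, define

$$Q(h)=\int_0^\infty h(v)\,\alpha v^{\alpha-1}dv,\qquad \mathcal M(\alpha)=\sup_{h\text{ feasible}}\mathbb E\,Q(h)^2. \tag{2}$$

**Theorem 3.1.** *Let $d\to\infty$, with time steps $t=t_d$ such that $t_d\to t_\infty\in[0,\infty)$ and $t_d\sqrt d\to\infty$. Set*

$$\alpha=\frac1{1+\varrho},\qquad \varrho=\sqrt{1+(\pi e t_\infty)^2}-\pi e t_\infty .$$

*(i) We have $\rho_d(t)/R_{\rm ball}\to\mathcal M(\alpha)$.*

*(ii) Uniformly over all foams,*

$$\frac1N\sum_{i=1}^N\sqrt{R(\Sigma_i)/R_{\rm ball}}\le\Gamma(1+\alpha)+o(1). \tag{3}$$

*Moreover $\rho_d^{\rm con}(t)/R_{\rm ball}\to\Gamma(1+\alpha)^2$, and this limit is attained by Voronoi cells of lattices.*

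*(iii) If $t_\infty=0$, both limits equal $\pi/4$. If $t_\infty>0$, then $\Gamma(1+\alpha)^2<\mathcal M(\alpha)\le\Gamma(1+\alpha)<1$.*

Thus, for every fixed $t>0$ and all sufficiently large $d$, no foam with congruent cells minimizes the heat content. The difference between the cells is macroscopic. By (3), along any asymptotically optimal sequence of foams, the numbers $\sqrt{R(\Sigma_i)/R_{\rm ball}}$ have variance at least $\mathcal M(\alpha)-\Gamma(1+\alpha)^2-o(1)$.

Except in Section 3.3, the hypotheses of Theorem 3.1 are in force for the rest of this section.

### 3.1 The reduced problem

By Helly's theorem, $\mathcal H$ is compact in $L^1_{\rm loc}$. The functional $Q$ takes values in $[0,1]$. It is continuous on $\mathcal H$, because the ranges $v<\delta$ and $v>L$ contribute at most $\delta^\alpha$ and $L^{\alpha-1}$. The map $h\mapsto\int(h-\lambda)_+$ is also continuous, since its integrand vanishes for $v>1/\lambda$.

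The next proposition contains part (iii) of the theorem.

**Proposition 3.2.** *Every feasible $h$ satisfies $\mathbb EQ(h)\le\Gamma(1+\alpha)$, and hence $\mathcal M(\alpha)\le\Gamma(1+\alpha)$. Furthermore, $\mathcal M(\frac12)=\Gamma(\frac32)^2=\pi/4$, and $\mathcal M(\alpha)>\Gamma(1+\alpha)^2$ for $\alpha>\frac12$.*

*Proof.* Let $H(v)=\int_0^vh$. Since $H(v)\le\lambda v+\int(h-\lambda)_+$, taking $\lambda=e^{-v}$ in (1) gives $\mathbb EH(v)\le1-e^{-v}$. Now $Q(h)=\alpha(1-\alpha)\int H(v)v^{\alpha-2}dv$, so

$$\mathbb EQ(h)\le Q(e^{-v})=\Gamma(1+\alpha).$$

Since $Q\le1$, the bound on $\mathcal M$ follows. The profile $e^{-v}$ shows that $\mathcal M(\alpha)\ge\Gamma(1+\alpha)^2$.

Suppose $\alpha=\frac12$, and put $\xi(\mu)=|\{h>\mu\}|$. Then $Q(h)=\int_0^1\sqrt{\xi}\,d\mu$, and (1) reads

$$\mathbb E\int_\lambda^1\xi\,d\mu\le\int_\lambda^1\log(1/\mu)\,d\mu .$$

The weight $w(\mu)=(\log(1/\mu))^{-1/2}$ increases from zero, so integrating against $dw(\lambda)$ gives $\mathbb E\int_0^1\xi w\le\Gamma(\frac32)$. By Cauchy–Schwarz,

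$$\mathbb EQ(h)^2\le\mathbb E\int_0^1\xi w\cdot\int_0^1\frac1w\le\Gamma(\tfrac32)^2 .$$

Suppose $\alpha>\frac12$. We sacrifice a small fraction of the phases, whose job is to absorb the points that nobody wants. Let $\varepsilon=e^{-L}$ and $p=1-\varepsilon$. Take $h=0$ with probability $\varepsilon$, and $h(v)=e^{-pv}\mathbf 1_{\{pv<L\}}$ otherwise. The second profile has integral one, and (1) holds. As $L\to\infty$,

$$\mathbb EQ(h)^2\ge p^{1-2\alpha}\big(\Gamma(1+\alpha)-L^{\alpha-1}\varepsilon\big)^2=\Gamma(1+\alpha)^2\big(1+(2\alpha-1)\varepsilon+o(\varepsilon)\big).$$

This exceeds $\Gamma(1+\alpha)^2$ when $L$ is large. □

### 3.2 Radial cells

For a function $h$ on $(0,\infty)$, write $h^\sharp(x)=h((|x|/r)^d)$. Polar coordinates give

$$R(h^\sharp,\tilde h^\sharp)=\iint h(v)\tilde h(w)\,k(v,w)\,dv\,dw,$$

where $k(v,w)$ is the mean of $G_t(x-y)$ over the two centered spheres enclosing volumes $v$ and $w$.

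**Proposition 3.3.** *Locally uniformly on $(0,\infty)^2$, we have $k(v,w)/R_{\rm ball}\to\alpha^2(vw)^{\alpha-1}$. Also $k(v,w)\le CR_{\rm ball}\max\{1,(vw)^{-1/2}\}$, and*

$$\sup_{h,\tilde h\in\mathcal H}\left|\frac{R(h^\sharp,\tilde h^\sharp)}{R_{\rm ball}}-Q(h)Q(\tilde h)\right|\to0. \tag{4}$$

*Proof.* Let $\theta$ be uniform on the unit sphere, and put $J(z)=\mathbb Ee^{z\theta_1}$. Then

$$\frac{k(v,w)}{k(1,1)}=\exp\Big(-\frac{r^2(v^{1/d}-w^{1/d})^2}{2t}\Big)\,\omega(vw),$$

where $\omega(u)$ is the value of $e^{-z}J(z)$ at $z=r^2u^{1/d}/t$, normalized so that $\omega(1)=1$. The exponential factor is at most one. It tends to one locally uniformly, because $dt\to\infty$.

We use the standard bounds for the Bessel ratio $m=J'/J$ [1]. The equation $J''+(d-1)J'/z=J$ gives $m'=1-m^2-(d-1)m/z$. We have $m'\ge0$ because $J$ is log-convex. We have $m'\le m/z$ because $m(z)/z=\sum_n2/(z^2+j_n^2)$ is decreasing, where the $j_n$ are the positive zeros of the Bessel function of order $d/2-1$. Therefore

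$$d-1\le \frac{z(1-m^2)}{m}\le d. \tag{5}$$

It follows that

$$-\frac{d\log\omega}{d\log u}=\frac{z(1-m)}d\in\Big[1-\frac1d,\,1\Big]\cdot\frac m{1+m}.$$

In particular $\omega$ is nonincreasing, and $\omega(u)\le u^{-1/2}$ for $u\le1$. For $u$ in a compact subset of $(0,\infty)$, (5) gives $(1-m^2)/m\to2\pi et_\infty$, that is, $m\to\varrho$. Hence $\omega(u)\to u^{\alpha-1}$ locally uniformly. Dominated convergence gives $R_{\rm ball}/k(1,1)\to\alpha^{-2}$, which proves the first two claims.

For (4), it remains to control the tails. Since $\omega$ is nonincreasing, every $\tilde h\in\mathcal H$ satisfies

$$\int_0^\infty\tilde h(w)\omega(vw)\,dw\le\int_0^1\omega(vw)\,dw .$$

So the range $v<\delta$ contributes at most $4\sqrt\delta\,k(1,1)$. The range $v>L$ contributes at most $k(1,1)\int_0^1\omega(Lw)\,dw$, and this integral tends to $L^{\alpha-1}/\alpha$. The same bounds hold with $v$ and $w$ exchanged. Let $d\to\infty$, and then $\delta\to0$ and $L\to\infty$. □

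### 3.3 Competing bids

We now show that smooth bids cannot avoid one another. Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^d$, $\gamma$ is its law, and $\langle\cdot\rangle$ is the average over a flat torus $D$. Royen's theorem [18] states that

$$\gamma(K_1\cap\dots\cap K_n)\ge\gamma(K_1)\cdots\gamma(K_n) \tag{6}$$

for closed convex sets that are symmetric about the origin.

The sets that we meet are not symmetric, so we will ask that a point and its reflection both be unclaimed. For a measurable set $U\subset D$, put

$$A_\sigma(y)=\mathbb E\,U(y+\sigma Z)\,U(y-\sigma Z).$$

At a suitable scale, this probability is controlled by the square of the local density of $U$.

**Lemma 3.4.** *For every $\varepsilon>0$ there is $C_\varepsilon$, independent of $d$ and $D$, with the following property. For every $U$ and $\sigma_0>0$, there is $\sigma\in[\sigma_0,C_\varepsilon\sigma_0]$ such that $\langle\sqrt{A_\sigma}\rangle\le\langle U\rangle+2\varepsilon$.*

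*Proof.* We may assume $\varepsilon<1$. Let $n=\lceil\varepsilon^{-4}\rceil$ and $M=\varepsilon^{-6}$. The function $e(s)=\langle(G_s*U)^2\rangle$ is nonincreasing, with values in $[0,1]$. Hence some $s=4\sigma_0^2M^l$ with $0\le l<n$ satisfies $e(s)-e(Ms)\le\varepsilon^4$. Set $\sigma^2=s/4$ and $f=G_{Ms}*U$.

In Fourier series, the inequality $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$ gives

$$\langle(G_s*U-f)^2\rangle\le\varepsilon^4 .$$

Likewise, $2(1-e^{-\sigma^2|\xi|^2/2})e^{-Ms|\xi|^2}\le\sigma^2/(Ms)$ gives

$$\big\langle\mathbb E|f(\cdot+\sigma Z)-f|^2\big\rangle\le\varepsilon^6 .$$

Let $w=1/(f+\varepsilon)$. This is an $\varepsilon^{-2}$-Lipschitz function of $f$, bounded by $\varepsilon^{-1}$. Replacing $w(y)$ by $w(y+\sigma Z)$ and changing variables, we find

$$\langle wA_\sigma\rangle\le\langle wU\,(G_s*U)\rangle+\varepsilon\le\langle wUf\rangle+2\varepsilon\le\langle U\rangle+2\varepsilon .$$

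Since $\langle1/w\rangle=\langle U\rangle+\varepsilon$, the claim follows from $2\sqrt{A_\sigma}\le wA_\sigma+1/w$. □

We call $b:\mathbb R^d\to(0,\infty)$ a *$t$-bid* if $\log b(x)+|x|^2/2t$ is convex. The convolution of $G_t$ with a nonzero, nonnegative integrable function is a $t$-bid, because sums of exponentials are log-convex. Translates and positive multiples of $t$-bids are $t$-bids.

**Theorem 3.5.** *For all $\eta,L,\varepsilon>0$ there is $C$ such that the following holds whenever $d\ge C$ and $t\sqrt d\ge C$. Let $\Lambda$ be a lattice and $D=\mathbb R^d/\Lambda$. Let $b_1,\dots,b_n$ be $t$-bids such that each set $F_i=\{b_i>e^{-\eta}\}$ has volume at most $L$. Let $U\subset D$ be the set where all $\Lambda$-translates of all the $b_i$ are at most one. Then*

$$\langle U\rangle\ge e^{-\kappa}-\varepsilon,\qquad\text{where }\ \kappa=\frac1{|D|}\sum_{i=1}^n|F_i| .$$

*Proof.* We may assume $\kappa\le\log(1/\varepsilon)$. Index all translates of the bids by $j$. Let $a$ be a large constant, to be chosen. Apply Lemma 3.4 with $\varepsilon/4$ in place of $\varepsilon$ and with $\sigma_0^2=a/d$. This gives a scale $\sigma$ with $a\le d\sigma^2\le C_{\varepsilon/4}^2\,a$. Define

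$$p_j(y)=\mathbb P(y+\sigma Z\in F_j),\qquad P(y)=\sum_jp_j(y).$$

Then $\langle P\rangle=\kappa$.

We first check that each individual claim is rare at this scale. For large $d$, a ball $B$ of volume at most $L$ has radius $r_B\le\sqrt d$. The set $B\cap(B+z)$ lies in a ball of squared radius $(r_B^2-|z|^2/4)_+$, so

$$|B\cap(B+z)|\le|B|\Big(1-\frac{|z|^2}{4r_B^2}\Big)_+^{d/2}\le|B|\,e^{-|z|^2/8}. \tag{7}$$

By Riesz's rearrangement inequality [13] and (7),

$$\Big\langle\sum_jp_j^2\Big\rangle=\frac1{|D|}\sum_{i=1}^n\int_{F_i}G_{2\sigma^2}*F_i\le\kappa\Big(1+\frac{\sigma^2}2\Big)^{-d/2}\le\frac{4\kappa}a. \tag{8}$$

Next, fix $y$ with $P=P(y)<\infty$, and consider the closed convex sets

$$K_j=\Big\{z:\ \log b_j(y+\sigma z)+\frac{\sigma^2(|z|^2-d)}{2t}\le-\frac\eta2\Big\}.$$

Let $S$ be the shell where $\big||z|^2-d\big|\le\eta t/\sigma^2$. By Chebyshev's inequality,

$$\gamma(S^c)\le\delta^2,\qquad\text{where }\ \delta=\frac{\sqrt{2d}\,\sigma^2}{\eta t}.$$

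For $z\in S$ we have the two implications

$$z\in K_j\ \Rightarrow\ b_j(y+\sigma z)\le1,\qquad\qquad z\notin K_j\ \Rightarrow\ y+\sigma z\in F_j. \tag{9}$$

To avoid paying for $S^c$ too many times, we collect the indices into groups. Each $j$ with $p_j\ge\delta$ forms its own group. The others are added one at a time to a current group, which is closed as soon as its sum reaches $\delta$. There are at most $P/\delta+1$ groups, and their sums $q_g$ satisfy

$$\sum_gq_g=P,\qquad\sum_gq_g^2\le\sum_jp_j^2+2\delta P .$$

Let $K^g$ be the intersection of the sets $K_j\cap(-K_j)$ over the group $g$. It is closed, convex and symmetric, and by (9) it has measure at least $1-2q_g-\delta^2$. Again by (9), if $z$ lies in $S$ and in every $K^g$, then both points $y\pm\sigma z$ lie in $U$. We now use (6), together with the bound $0\le e^{-2q}-(1-2q)_+\le2q^2$, to obtain

$$A_\sigma(y)\ge\prod_g(1-2q_g-\delta^2)_+-\delta^2\ge e^{-2P}-2\sum_jp_j^2-5\delta P-2\delta^2 .$$

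Take square roots and average over $y$. By Jensen's inequality, (8) and the choice of $\sigma$,

$$\langle U\rangle+\frac\varepsilon2\ge\langle\sqrt{A_\sigma}\rangle\ge e^{-\kappa}-\Big(\frac{8\kappa}a+5\delta\kappa+2\delta^2\Big)^{1/2}.$$

Choose $a$ so that $8\kappa/a\le\varepsilon^2/8$ for all $\kappa\le\log(1/\varepsilon)$. Since $\delta\le\sqrt2\,C_{\varepsilon/4}^2\,a/(\eta t\sqrt d)$, the last term is at most $\varepsilon/2$ once $t\sqrt d$ is large enough. □

### 3.4 Upper bounds

Theorem 3.5 lets us replace the cells of any foam by functions whose profiles are almost feasible. The concave envelope in the proof is the ironing procedure of auction theory (see [12]).

**Proposition 3.6.** *Fix $\eta>0$. Let $\boldsymbol\Sigma$ be a foam, and let $\psi_1,\dots,\psi_N$ be nonzero integrable functions with values in $[0,1]$. There are profiles $h_i\in\mathcal H$, and functions $\varphi_i$ with symmetric decreasing rearrangements $h_i^\sharp$, such that*

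$$R(\Sigma_i,\psi_i)\le e^\eta R(\varphi_i,\psi_i)\qquad\text{for all }i, \tag{10}$$

*and, for each fixed $\lambda\in(0,1)$,*

$$\frac1N\sum_{i=1}^N\int(h_i-\lambda)_+\le1-\lambda+\lambda\log\lambda+o(1). \tag{11}$$

*The error is uniform in the foam and in the $\psi_i$.*

*Proof.* Let $b_i=G_t*\psi_i$. For $\theta>0$, set

$$m_i(\theta)=|\Sigma_i\cap\{b_i>\theta\}|,\qquad v_i(\theta)=|\{b_i>e^{-\eta}\theta\}| .$$

Note that $m_i\le\min\{v_i,1\}$. Define

$$c_i(\lambda)=\sup_{\theta>0}\big(m_i(\theta)-\lambda v_i(\theta)\big)_+,\qquad H_i(v)=\inf_{\lambda\ge0}\big(\lambda v+c_i(\lambda)\big).$$

The function $H_i$ is concave and nondecreasing. It satisfies $0\le H_i(v)\le\min\{v,1\}$ and $H_i(v_i(\theta))\ge m_i(\theta)$. Thus $h_i=H_i'$ belongs to $\mathcal H$, and

$$\int(h_i-\lambda)_+=\sup_v\big(H_i(v)-\lambda v\big)\le c_i(\lambda).$$

To prove (11), discard the indices with $c_i(\lambda)=0$. For each remaining index, choose any $\theta_i$ with $m_i(\theta_i)>\lambda v_i(\theta_i)$. Then $v_i(\theta_i)\le1/\lambda$, so Theorem 3.5 applies to the bids $b_i/\theta_i$ with $L=1/\lambda$. Here $\kappa=N^{-1}\sum v_i(\theta_i)$.

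The sets $\Sigma_i\cap\{b_i>\theta_i\}$ and their translates are disjoint and lie outside $U$. Hence

$$\frac1N\sum\big(m_i(\theta_i)-\lambda v_i(\theta_i)\big)\le1-e^{-\kappa}-\lambda\kappa+o(1)\le1-\lambda+\lambda\log\lambda+o(1).$$

Taking the supremum over the $\theta_i$ proves (11).

The function $b_i$ is positive, real analytic and vanishes at infinity, so its level sets are null. Its rank function $x\mapsto|\{b_i>b_i(x)\}|$ therefore carries Lebesgue measure to Lebesgue measure on $(0,\infty)$. Let $\varphi_i$ be $h_i$ composed with this rank function. Then $\varphi_i$ has rearrangement $h_i^\sharp$, and

$$R(\Sigma_i,\psi_i)=\int_0^\infty m_i(\theta)\,d\theta\le\int_0^\infty H_i(v_i(\theta))\,d\theta=e^\eta\int_0^\infty H_i(|\{b_i>\theta\}|)\,d\theta=e^\eta\int\varphi_ib_i .$$

This is (10). □

*Proof of the upper bounds in Theorem 3.1.* Consider any sequence of foams with $d\to\infty$. Apply Proposition 3.6 with $\psi_i=\Sigma_i$ to obtain $h_i$ and $\varphi_i$. The $\varphi_i$ are nonzero by (10). Apply the proposition again with $\psi_i=\varphi_i$ to obtain $\tilde h_i$ and $\tilde\varphi_i$. By the symmetry of $R$, Riesz's inequality and (4),

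$$R(\Sigma_i)\le e^\eta R(\Sigma_i,\varphi_i)\le e^{2\eta}R(\tilde\varphi_i,\varphi_i)\le e^{2\eta}R_{\rm ball}\big(Q(h_i)Q(\tilde h_i)+o(1)\big), \tag{12}$$

uniformly in $i$.

Along any subsequence, we can pass to a further one on which the empirical distributions of the $h_i$ and of the $\tilde h_i$ converge weakly on the compact space $\mathcal H$. By (11), both limits are feasible.

Averaging (12) and using $2Q\tilde Q\le Q^2+\tilde Q^2$ gives

$$\limsup R(\boldsymbol\Sigma)/R_{\rm ball}\le e^{2\eta}\mathcal M(\alpha).$$

Alternatively, take square roots in (12) before averaging. Then $2\sqrt{Q\tilde Q}\le Q+\tilde Q$ and Proposition 3.2 bound the upper limit of the left side of (3) by $e^\eta\Gamma(1+\alpha)$. Now let $\eta\to0$.

Congruent cells retain equal amounts of heat, so (3) implies the upper bound for $\rho^{\rm con}_d$. □

### 3.5 Constructions

Both constructions use the convexity of $\psi\mapsto R(\psi)$, which holds because $\hat G_t\ge0$. This is also the property that makes auction dynamics unconditionally stable.

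*Congruent cells.* Let $\Lambda$ be a Haar random lattice of covolume one. We use Schmidt's theorem [19]: if a Borel set $S$ has a fixed volume $v$ and $S\cap(-S)=\varnothing$, then the probability that $\Lambda$ misses $S$ is $e^{-v}+o(1)$ as $d\to\infty$, uniformly in $S$.

A point $x$ lies in the Voronoi cell $V_\Lambda$ of the origin exactly when $\Lambda$ misses the open ball with center $x$ and radius $|x|$. This ball is disjoint from its reflection. Therefore the mean of the characteristic function of $V_\Lambda$ is a radial function $h_d^\sharp$, with $h_d(v)\to e^{-v}$. By Jensen's inequality, Proposition 3.3 and Fatou's lemma,

$$\liminf\frac{\mathbb ER(V_\Lambda)}{R_{\rm ball}}\ge\liminf\frac{R(h_d^\sharp)}{R_{\rm ball}}\ge\Gamma(1+\alpha)^2 .$$

This completes part (ii).

*General cells.* We realize a feasible profile by an auction among Poisson distributed sites, and then repair the volumes.

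**Step 1: finitely many types.** Start with a feasible $h$ whose value in (2) is close to $\mathcal M(\alpha)$. Divide $\mathcal H$ into finitely many Borel sets on which $Q$ oscillates little, and replace $h$ by its conditional mean. Then truncate the profiles to $(0,L)$, and average them over short intervals $I_l$ of equal length. These operations preserve $\mathcal H$ and, by Jensen's inequality, (1). They change $\mathbb EQ(h)^2$ as little as we wish.

We may thus assume that $h$ equals a step function $h_\tau$, supported in $(0,L)$, with probability $\pi_\tau>0$. The finite list of types $\tau$ does not depend on $d$.

**Step 2: the auction.** For a pair $a=(\tau,l)$, let $\mu_a=\pi_\tau|I_l|$, and let $h_a$ be the value of $h_\tau$ on $I_l$. For a nonempty set $S$ of pairs, (1) with $\lambda=e^{-\mu(S)}$ gives

$$\sum_{a\in S}\mu_ah_a\le1-e^{-\mu(S)} .$$

The right side is an increasing submodular function of $S$. By Edmonds' theorem [7], the vector $(\mu_ah_a)$ is dominated by a convex combination of the greedy vectors

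$$g_a=e^{-\mu(\{a'\prec a\})}(1-e^{-\mu_a}), \tag{13}$$

where $\prec$ ranges over the orderings of the pairs.

Take a cubic torus of integer volume $N$, which is sent to infinity before $d$. Place sites by a Poisson process of intensity one, with independent types of law $\pi$. A site $c$ of type $\tau$ makes a claim of class $(\tau,l)$ on the point $x$ if $(|x-c|/r)^d\in I_l$. At each point, the numbers of claims of the different classes are independent Poisson variables with means $\mu_a$.

Given an ordering, divide each point equally among the claims of the first class present. By (13), a given claim of class $a$ receives the expected share $g_a/\mu_a$. Now take the convex combination of these rules, and multiply the shares of each class by a suitable constant in $[0,1]$. We obtain fractional cells $\varphi_c\ge0$ whose sum is at most one. Conditionally on a site of type $\tau$ at the origin,

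$$\mathbb E\varphi_0=h_\tau^\sharp .$$

We regard $\varphi_c$ as a function on $\mathbb R^d$, supported in the ball $c+B_L$ of volume $L$.

**Step 3: the volumes concentrate.** The value $\varphi_0(x)$ depends only on the sites in $x+B_L$. If we delete the other sites from $(x+B_L)\cap(x'+B_L)$, then $\varphi_0(x)$ and $\varphi_0(x')$ become independent. The probability that anything is deleted is at most the volume of this intersection. Therefore

$$\operatorname{Var}\int\varphi_0\le3\int_{B_L}\int_{B_L}\big|(x+B_L)\cap(x'+B_L)\big|\,dx\,dx' .$$

For independent uniform points of $B_L$, the quantity $|x-x'|^2/r^2$ tends to $2$ in probability. By (7), the variance tends to zero as $d\to\infty$.

Put $s_c=\max\{1,\int\varphi_c\}$ and $\hat\varphi_c=\varphi_c/s_c$. Since $\int h_\tau\le1$, we have $\mathbb E(s_0-1)\to0$. Proposition 3.3 gives $R(\varphi_0)\le R(B_L)\le C_LR_{\rm ball}$. Hence, by Jensen's inequality and (4),

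$$\mathbb ER(\hat\varphi_0)\ge\mathbb ER(\varphi_0)-2C_LR_{\rm ball}\,\mathbb E(s_0-1)\ge R_{\rm ball}\big(Q(h_\tau)^2-o(1)\big).$$

**Step 4: a foam.** If there are more than $N$ sites, discard the surplus. If there are fewer, add zero functions. The expected loss is at most $C_LR_{\rm ball}\sqrt N$. By the Mecke formula, some realization gives $N$ fractional cells, each of volume at most one, with mean retained heat at least

$$R_{\rm ball}\big(\mathbb EQ(h)^2-o(1)-C_LN^{-1/2}\big).$$

The unassigned volume in a fundamental cube equals the total deficit of the cells. Distribute it in proportion to the deficits. Every cell then has volume one, and its retained heat has not decreased.

Finally, cut the torus into small cubes. Divide each cube into measurable pieces whose volumes are the integrals of the fractional cells over it. This produces a foam. Since $G_t$ is uniformly continuous, its retained heat converges to that of the fractional cells as the cubes shrink. We conclude that

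$$\liminf\rho_d(t)/R_{\rm ball}\ge\mathcal M(\alpha),$$

and Theorem 3.1 is proved. □

## 4 Covering, Quantization and Gaussian Noise

For a foam with bounded cells in fixed dimension, expanding the kernel as $t\to\infty$ turns the heat content into the mean moment of inertia of the cells. This is the energy of vector quantization. Theorem 3.5 applies to it directly, with no constraint on the volumes of the cells.

Let $X\subset\mathbb R^d$ be a periodic set with one point per unit volume. For $x$ uniform in a period, let

$$V=\big(\operatorname{dist}(x,X)/r\big)^d$$

be the volume of the largest empty ball centered at $x$. The union bound gives $\mathbb P(V\le v)\le\min\{v,1\}$. All the usual sphere bounds come from this inequality.

For comparison, take $N$ independent uniform points in a cubic torus of volume $N$. Averaged over the points, $\mathbb P(V>v)=(1-v/N)^N$ as long as the ball embeds in the torus. Also $V\le C_dN$. Thus, as $N\to\infty$, the averaged law of $V$ converges to the exponential law, together with all its moments.

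**Proposition 4.1.** *For every fixed $v>0$, we have $\sup_X\mathbb P(V\le v)\to1-e^{-v}$ as $d\to\infty$.*

*Proof.* Random points give the lower bound. For the upper bound, let $\ell=rv^{1/d}$. Apply Theorem 3.5 with $t=1$ to the bids

$$b_c(x)=\exp\big((\ell^2-|x-c|^2)/2\big),\qquad c\in X .$$

Then $U=\{V\ge v\}$, and each set $\{b_c>e^{-\eta}\}$ has volume $v(1+2\eta/\ell^2)^{d/2}\to ve^{2\pi e\eta}$. Let $d\to\infty$ and then $\eta\to0$. □

The optimal normalized quantization error is

$$q_d=\inf_X\frac1d\big\langle\operatorname{dist}(\cdot,X)^2\big\rangle=\frac{r^2}d\inf_X\mathbb EV^{2/d}.$$

Write $\gamma_E$ for Euler's constant. Zador's bounds [23] place the numerator in the next formula between $\log(\pi d)-2$ and $\log(\pi d)-2\gamma_E$, up to $o(1)$.

**Corollary 4.2.** *As $d\to\infty$,*

$$2\pi e\,q_d=1+\frac{\log(\pi d)-2\gamma_E}{d}+o\Big(\frac1d\Big).$$

*Proof.* We have

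$$\mathbb E\log V=\int_1^\infty\mathbb P(V>v)\frac{dv}v-\int_0^1\mathbb P(V\le v)\frac{dv}v .$$

The second integrand is at most one. By Proposition 4.1 and Fatou's lemma, along any sequence of sets $X$ we get

$$\liminf\mathbb E\log V\ge\int_0^\infty e^{-v}\log v\,dv=-\gamma_E .$$

Hence $\mathbb EV^{2/d}\ge1+\frac2d\,\mathbb E\log V\ge1-2\gamma_E/d-o(1/d)$. Random points give the matching value $\Gamma(1+2/d)$. Stirling's formula gives $2\pi e\,r^2/d=1+\log(\pi d)/d+o(1/d)$, which completes the proof. □

Finally, suppose that a point of $X$, chosen uniformly in a period, is sent with additive Gaussian noise of variance $s$ per coordinate. Let $g(v)$ be the value of $G_s$ at radius $rv^{1/d}$. Decoding to the nearest point succeeds with probability $P(X)=\mathbb Eg(V)$. The sphere bound is $P_{\rm ball}=\int_0^1g$, and Poltyrev's capacity corresponds to $s=1/(2\pi e)$.

**Corollary 4.3.** *If $d\to\infty$ and $s\to1/(2\pi e)$, then*

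$$\sup_XP(X)=P_{\rm ball}-\big(\gamma_E+o(1)\big)\,g(1).$$

*Proof.* Let $\beta=r^2/(ds)$, so that $\beta\to1$. Then

$$-\frac{g'(v)}{g(1)}=\beta v^{2/d-1}\exp\Big(-\frac{\beta d}2(v^{2/d}-1)\Big).$$

This converges to $v^{-2}$ and is at most $\beta v^{2/d-1-\beta}$. Integration by parts gives

$$\frac{P_{\rm ball}-P(X)}{g(1)}=\int_0^\infty\big(\min\{v,1\}-\mathbb P(V\le v)\big)\frac{-g'(v)}{g(1)}\,dv .$$

The integrand is nonnegative. By Proposition 4.1 and Fatou's lemma, the lower limit is at least

$$\int_0^\infty\big(\min\{v,1\}-1+e^{-v}\big)v^{-2}\,dv=\gamma_E .$$

For random points, letting $N\to\infty$ first, dominated convergence gives exactly this value. □

Since $\int_{e^{-\gamma_E}}^1g=(\gamma_E+o(1))g(1)$, the best constellations lose as much, to this order, as the sphere bound does when its ball shrinks in volume by the factor $e^{-\gamma_E}$.

## 5 Conclusion

We have determined, asymptotically in the dimension, the best equal volume foams for the energy that auction dynamics decreases, when the time step is bounded and large compared with $d^{-1/2}$. Lattice Voronoi cells are asymptotically optimal among congruent cells. At any fixed positive time step they are beaten by foams that sacrifice a positive fraction of their cells. The advantage that Weaire and Phelan found in unequal shapes therefore also occurs for this energy in all sufficiently high dimensions.

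Several questions remain. We have a closed form for $\mathcal M(\alpha)$ only at $\alpha=\frac12$, and our error terms are qualitative. The proof of Theorem 3.5 needs $t\sqrt d\to\infty$, although the computation for radial cells needs only $dt\to\infty$. We expect the constant $\pi/4$ to persist in that larger range. The window $t\asymp1/d$, which connects our regime with Kelvin's perimeter problem, is not covered by these methods.

## References

[1] D. E. Amos. Computation of modified Bessel functions and their ratios. *Mathematics of Computation*, 28:239–251, 1974.

[2] K. C. Border. Implementation of reduced form auctions: a geometric approach. *Econometrica*, 59:1175–1187, 1991.

[3] J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*. Springer, third edition, 1999.

[4] J. H. Conway and N. J. A. Sloane. A lower bound on the average error of vector quantizers. *IEEE Transactions on Information Theory*, 31:106–109, 1985. See also [3, Chapter 2].

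[5] H. S. M. Coxeter, L. Few, and C. A. Rogers. Covering space with equal spheres. *Mathematika*, 6:147–157, 1959.

[6] R. Latała and D. Matlak. Royen's proof of the Gaussian correlation inequality. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2169, pages 265–275. Springer, 2017.

[7] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

[8] S. Esedoḡlu and F. Otto. Threshold dynamics for networks with arbitrary surface tensions. *Communications on Pure and Applied Mathematics*, 68:808–864, 2015.

[9] T. C. Hales. The honeycomb conjecture. *Discrete and Computational Geometry*, 25:1–22, 2001.

[10] A. Ingber, R. Zamir, and M. Feder. Finite-dimensional infinite constellations. *IEEE Transactions on Information Theory*, 59:1630–1656, 2013.

[11] M. Jacobs, E. Merkurjev, and S. Esedoḡlu. Auction dynamics: a volume constrained MBO scheme. *Journal of Computational Physics*, 354:288–310, 2018.

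[12] A. Kleiner, B. Moldovanu, and P. Strack. Extreme points and majorization: economic applications. *Econometrica*, 89:1557–1593, 2021.

[13] E. H. Lieb and M. Loss. *Analysis*. American Mathematical Society, second edition, 2001.

[14] E. Milman and J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. *Annals of Mathematics*, 195:89–206, 2022.

[15] S. Nakamura and H. Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. Preprint, 2025.

[16] M. Novaga and L. Song. Asymptotic isoperimetry for parallelohedra. arXiv:2611.34898, 2026.

[17] G. Poltyrev. On coding without restrictions for the AWGN channel. *IEEE Transactions on Information Theory*, 40:409–417, 1994.

[18] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48:139–145, 2014. See also [6].

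[19] W. M. Schmidt. The measure of the set of admissible lattices. *Proceedings of the American Mathematical Society*, 9:390–403, 1958.

[20] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.

[21] Symmetry breaking and phase transitions in Gaussian noise stability. arXiv:2612.31389, 2026.

[22] D. Weaire and R. Phelan. A counter-example to Kelvin's conjecture on minimal surfaces. *Philosophical Magazine Letters*, 69:107–110, 1994.

[23] P. L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory*, 28:139–149, 1982.
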